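# A subject-level perturbation method with optimal accuracy for nested case-control studies with subsampled cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested case-control (NCC) sampling makes it affordable to study expensive biomarkers in a large cohort, and the cost falls further if only a fraction of the events become cases. For this design, Zhou, Wang, Zheng and Cai (2021) proposed inverse probability weighted (IPW) estimators. They argued that these are asymptotically normal and that a perturbation procedure recovers their variance. We show that the procedure can overstate the variance by an arbitrarily large factor when censoring weights are estimated. We replace it by one that uses a single multiplier per subject. For IPW means, we prove that the normal approximation, the coverage of closed-form Wald intervals, and the new perturbation distribution are all accurate to order $n^{-1/2}$, where $n$ is the expected number of cases. Under boundedness and positivity conditions, the bounds hold in finite samples, uniformly in the event rate, the case fraction and the matching rule. No estimator of the sampling distribution has a better worst-case order. For the coefficients of Cox models and time-dependent generalized linear models, the error is at most of order $n^{-1/2}\log N$ in a cohort of size $N$.

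## 1 Introduction

New biomarkers are usually evaluated with specimens stored by prospective cohorts. Since assays are costly, they are often run only on an NCC sub-cohort, made of cases and a few controls from the risk set of each case. Samuelsen (1997) weighted such data by inverse inclusion probabilities and derived the covariances of the sampling indicators. Cai and Zheng (2011, 2012) used these weights for measures of predictive accuracy. Cai and Zheng (2013) accounted for the dependence between controls by perturbing each case-control pair.

Many studies take only some of the events as cases. Weights for this design appear in Edelmann et al. (2020), Graziano et al. (2021) and Zhou et al. (2021, 2022). Chen (2001) and López-Nieto-Veitch et al. (2026) study estimated inclusion probabilities. The inferential result of Zhou et al. (2021, Appendix B) is that their IPW estimators are asymptotically normal and that an extension of the pairwise perturbation estimates the variance consistently.

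That result concerns a fixed event rate and case fraction, and it gives no error bound. Yet NCC sampling is used when cases are a very small part of the cohort, so that the weights are very large. We know of no distributional error bound for these estimators, even at a fixed event rate.

In this manuscript we correct the result and strengthen it to finite-sample bounds governed by the number of cases. Theorems 1 and 2 give the rate $n^{-1/2}$ for IPW means. Theorem 3 treats model parameters with the loss of one logarithm. Theorem 4 gives validity, without a rate, for non-smooth accuracy parameters. Proposition 2 shows that the earlier procedure is inconsistent in general.

Our procedure recomputes each sampling fraction from perturbed counts. It is motivated by the observation of Breslow and Wellner (2007) that fixed-size stratified sampling behaves like Bernoulli sampling with estimated fractions. Related bootstraps exist for case-cohort and stratified designs (Huang, 2014; Saegusa, 2015). In an NCC study there is one fraction per case, each based on only a few draws, and the risk sets overlap.

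Section 2 presents the estimators and the theorems. The two perturbation procedures are compared analytically in Section 3 and numerically in Section 4. Section 5 discusses limitations, and the proofs are in the Appendices.

## 2 Model Specification and Estimation

### 2.1 Notation

The cohort consists of independent copies $D_j=(X_j,Z_j)$, $j=1,\dots,N$, of $D=(X,Z)$. The vector $X_j$ is always observed. It contains the follow-up time $T_j$, the event indicator $\delta_j$ and any matching variables. The markers $Z_j$ are observed in the sub-cohort. Let $\rho=P(\delta=1)\in(0,1)$. Subscripts 1 and 0 on $E$ and $\mathrm{Var}$ denote conditioning on $\delta=1$ and $\delta=0$.

Fix $\pi_1\in(0,1]$. Among the $N_1$ events, a simple random sample of $n_1=\lceil\pi_1N_1\rceil$ become cases, with indicators $V_{1j}$. Put

$$\hat\pi_1=n_1/N_1,\qquad n=N\rho\pi_1,\qquad \nu=n/N.$$

The index $i$ always runs over the cases.

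Eligibility is described by a measurable function $K$ with values in $\{0,1\}$. It may encode survival, delayed entry, and exact or caliper matching. Case $i$ has risk set $\mathscr R_i=\{j\ne i:K(X_i,X_j)=1\}$, of size $r_i$. Its controls $S_i$ are a simple random sample of size $\min(m,r_i)$ from $\mathscr R_i$, drawn independently across cases. Write

$$\xi_{ij}=1\{j\in S_i\},\qquad q_{ij}=1\{j\in\mathscr R_i\}\,|S_i|/r_i,\qquad L_j=\sum_i\xi_{ij},\qquad V_{0j}=1\{L_j\ge1\}.$$

Undefined ratios and estimators are set to zero.

### 2.2 The weight and the conditions

We use the weight of Zhou et al. (2021), which is Samuelsen's weight when $\pi_1=1$:

$$\hat w_j=\frac{\delta_jV_{1j}}{\hat\pi_1}+\frac{(1-\delta_j)V_{0j}}{\hat p_j},\qquad \hat p_j=1-\prod_i(1-q_{ij}).$$

For a pair of real functions $u=(a,f)$, write $a_j=a(X_j)$ and $f_j=f(D_j)$. Define

$$\hat\mu(u)=\frac1N\sum_j(a_j+\hat w_jf_j),\qquad \mu(u)=E(a+f),\qquad W=\sqrt n\,\{\hat\mu(u)-\mu(u)\}.$$

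We call $\hat\mu(u)$ an IPW mean and often omit $u$. The leading term in equation (B.1) of Zhou et al. (2021) has this form, with $f=\mathcal C_2$ and $a=\mathcal C_1-\mathcal C_2$. There, $a$ comes from estimating the censoring distribution on the full cohort.

Let

$$r(x)=EK(x,X),\qquad \ell(x)=E_1K(X,x),\qquad \lambda(x)=m\nu E_1\frac{K(X,x)}{r(X)},\qquad p(x)=1-e^{-\lambda(x)},$$

and let $b=1+\delta/\rho$. For a constant $\epsilon\in(0,1/5]$, our conditions are as follows.

* **(C1)** $r(x)\ge\epsilon$ for every value $x$ that an event can take.
* **(C2)** The pair $u$ is *admissible*: $|a|,|f|\le b/\epsilon$, and $f=0$ for non-events with $\ell(X)<\epsilon$.
* **(C3)** $\log N\le\sqrt n$.
* **(C4)** $\tau^2:=\rho^2E_1\mathrm{Var}(f\mid X)+\nu E\{(1-\delta)\mathrm{Var}(f\mid X)/p(X)\}\ge\epsilon$.

Throughout, $C$ and $c$ are positive constants that depend **only on $m$ and $\epsilon$**. The cohort law, $\pi_1$, $K$ and $u$ may all change with $N$.

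**Remark 1.** The conditions bound eligibility from below, but the inclusion probabilities may tend to zero. The envelope $b$ allows averages over events, such as a true positive rate or a normalized Cox score. Condition (C4) says that the statistic depends on the markers.

### 2.3 IPW estimation

Let $\Omega$ be the disjoint union of the range of $X$ and the set of values of $D$ with $\delta=1$ or $\ell(X)\ge\epsilon$. A pair is a function on $\Omega$, and $\hat\mu$ and $\mu$ are positive measures on $\Omega$. For a positive measure $Q$ on $\Omega$, let $Q_X$ and $Q_D$ be its two parts. IPW estimators have the form $\hat\theta=\Theta(\hat\mu)$, with target $\theta=\Theta(\mu)$.

Given at most $1/\epsilon$ admissible pairs $u_s$, put

$$\|Q-\mu\|=\max_s\sup_t|(Q-\mu)(u_s1\{T\le t\})|.$$

We call a real functional $\Theta$ *smooth with influence pair $u$* if $u$ is admissible and, for some such list and some symmetric kernel with $|k(\omega,\omega')|\le b(\omega)b(\omega')/\epsilon$,

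$$\big|\Theta(Q)-\Theta(\mu)-(Q-\mu)u-(Q-\mu)^{\otimes2}k\big|\le\|Q-\mu\|^2/\epsilon\quad\text{whenever }\|Q-\mu\|\le\epsilon. \tag{1}$$

Consider two families of estimating functions, with a parameter $\gamma$ of dimension at most $1/\epsilon$ and target $\gamma_0$.

**Cox model.** Let

$$U_Q(\gamma)=\rho^{-1}Q_D[\delta\{Z-\bar Z_Q(\gamma,T)\}],\qquad \bar Z_Q(\gamma,t)=\frac{Q_D(Ze^{\gamma^{\mathsf T}Z}1\{T\ge t\})}{Q_D(e^{\gamma^{\mathsf T}Z}1\{T\ge t\})}.$$

Assume that $|Z|,|\gamma_0|\le1/\epsilon$, that $P(T\ge t)\ge\epsilon$ at every possible event time, and that $\ell(X)\ge\epsilon$ for all non-events.

**Censoring-weighted equations.** Let

$$U_Q(\gamma)=Q_D\{\chi(D,\gamma)/G_Q(T\wedge t_0)\},$$

where $G_Q$ is the left-continuous Kaplan–Meier censoring survival function computed from $Q_X$. Assume that $P(T>t_0)\ge\epsilon$. Assume also that, for $|\gamma-\gamma_0|\le\epsilon$, the entries of $\chi$ and of its first two derivatives satisfy the requirements on $f$ in (C2).

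This family includes the time-dependent logistic model, with its score divided by $\rho$, when the markers are bounded, the modelled risks are $O(\rho)$, and $\ell(X)\ge\epsilon$ for non-events followed beyond $t_0$. The true and false positive rates and the predictive values of a fixed risk score also solve equations of this form.

**Proposition 1.** *In either family, suppose that $U_\mu(\gamma_0)=0$ and that the inverse of the derivative $\dot U_\mu(\gamma_0)$ has norm at most $1/\epsilon$. Then each coordinate of the root of $U_Q$ nearest to $\gamma_0$ is smooth, with $\epsilon$ replaced by a smaller constant depending only on $\epsilon$.*

The regression model need not be correctly specified.

### 2.4 Asymptotic Variance of IPW Estimators

Put $h(x)=E[K(x,X)(1-\delta)f\{1-p(X)\}/p(X)]/r(x)$. Let $\sigma^2=\mathcal V_1+\mathcal V_2+\mathcal V_3$, where

$$\mathcal V_1=\nu\mathrm{Var}(a+f),\qquad \mathcal V_2=(1-\pi_1)\rho^2\mathrm{Var}_1f,\qquad \mathcal V_3=\nu E\Big\{(1-\delta)f^2\frac{1-p}{p}\Big\}-m\nu^2E_1h^2.$$

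The three terms come from sampling the cohort, the cases and the controls.

This variance has a direct estimator that is a sum of squares. Define

$$\bar f=\frac1{n_1}\sum_if_i,\qquad \hat h_i=\frac1{r_i-m}\sum_{j\in\mathscr R_i}(1-\delta_j)\hat w_jf_j\frac{1-\hat p_j}{\hat p_j},$$

$$\hat\psi_j=a_j+\hat w_jf_j-\hat\mu-\delta_j\Big(\frac{V_{1j}}{\hat\pi_1}-1\Big)\bar f-\sum_i(\xi_{ij}-q_{ij})\hat h_i,\qquad \hat\sigma^2=\frac n{N^2}\sum_j\hat\psi_j^2. \tag{2}$$

The standard error $\hat\sigma/\sqrt n$ does not involve the unknown $n$.

**Theorem 1.** *Under (C1)–(C4),*

$$\sup_t|P(W\le t)-\Phi(t/\sigma)|\le Cn^{-1/2},$$

*and, for every real $t$,*

$$|P(W\le t\hat\sigma)-\Phi(t)|\le C(1+|t|)\,n^{-1/2}.$$

In particular, Wald intervals of any fixed level have coverage error $O(n^{-1/2})$.

### 2.5 Variance Estimation via Perturbation

Draw $I_1,\dots,I_N$ independently of one another and of the data, with mean 1, variance 1 and values in $[\epsilon,1/\epsilon]$. One choice takes the values $1/2$ and $3$ with probabilities $4/5$ and $1/5$. Replace every count by the corresponding sum of multipliers:

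$$\pi_1^*=\frac{\sum_jI_jV_{1j}}{\sum_jI_j\delta_j},\qquad q_i^*=\frac{\sum_{l\in S_i}I_l}{\sum_{l\in\mathscr R_i}I_l},\qquad p_j^*=1-\prod_{i:j\in\mathscr R_i}(1-q_i^*),$$

$$w_j^*=I_j\Big\{\frac{\delta_jV_{1j}}{\pi_1^*}+\frac{(1-\delta_j)V_{0j}}{p_j^*}\Big\},\qquad \mu^*(u)=\frac{\sum_j(I_ja_j+w_j^*f_j)}{\sum_jI_j}.$$

Let $W^*=\sqrt n\{\mu^*(u)-\hat\mu(u)\}$ and $\theta^*=\Theta(\mu^*)$. Thus the Kaplan–Meier estimator is recomputed with weights $I_j$, and the model is refitted with the nonnegative weights $w_j^*$. Write $P^*$ for probability over the multipliers.

**Theorem 2.** *(a) Under (C1)–(C4),*

$$E\sup_t|P^*(W^*\le t)-P(W\le t)|\le Cn^{-1/2}.$$

*(b) Let $\pi_1=1$, and let $N$ and $\rho$ satisfy (C3) with $n\ge C$. There are a pair $u$ and two cohort laws satisfying (C1)–(C4) such that every data-based function $\hat F$ has*

$$E\sup_t|\hat F(t)-P(W\le t)|\ge cn^{-1/2}$$

*under at least one of the two laws.*

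**Theorem 3.** *Let $\Theta$ be smooth with influence pair $u$, and assume (C1)–(C4). Then*

$$\sup_t\big|P\{\sqrt n(\hat\theta-\theta)\le t\}-\Phi(t/\sigma)\big|+E\sup_t\big|P^*\{\sqrt n(\theta^*-\hat\theta)\le t\}-\Phi(t/\sigma)\big|\le\frac{C\log N}{\sqrt n}.$$

Accuracy estimators based on an estimated score contain indicators of an estimated index and need not satisfy (1). They require a result for processes.

**Theorem 4.** *Fix the cohort law, $K$ and $\pi_1$, assume (C1), and let $N\to\infty$. Let $\mathcal F$ be a pointwise measurable class of admissible pairs. Suppose its covering numbers in the seminorms $\{Q(a^2+f^2)\}^{1/2}$ are polynomial in the inverse radius, uniformly over finitely supported laws $Q$ of $D$.*

*Then $W$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight Gaussian process, and $W^*$ converges to the same process conditionally in probability. If $\Theta$ is Hadamard differentiable at $\mu$, tangentially to a subspace supporting this process, then $\sqrt n(\theta^*-\hat\theta)$ converges conditionally to the limit law of $\sqrt n(\hat\theta-\theta)$.*

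## 3 Comparison with Zhou et al. (2021)'s Perturbation

The earlier procedure uses independent, identically distributed multipliers $I_{ij}$ with mean and variance 1. The diagonal multipliers $I_{jj}$ perturb the case weights, as in Section 2.5, and the Kaplan–Meier estimator. A non-event receives the weight $w_j^\dagger=V_{0j}^\dagger/p_j^\dagger$, where

$$V_{0j}^\dagger=1-\prod_i(1-\xi_{ij}I_{ij}),\qquad p_j^\dagger=1-\prod_{i:j\in\mathscr R_i}\Big(1-r_i^{-1}\sum_{l\in S_i}I_{il}\Big).$$

Denote the resulting estimator by $\theta^\dagger$. A control enters the Kaplan–Meier estimator and the weighted sum through independent multipliers, so the covariance between its two contributions is lost.

For an example, let the event time be 1 with probability $\rho$ and 5 otherwise. Independently, let the censoring time be 4 with probability $\kappa\in(0,1)$ and 2 otherwise. There is no matching, and $t_0=3$. Let $\hat\theta$ be the double IPW estimator of the positive predictive value at a cut-off below all risk scores:

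$$\hat\theta=\frac{\sum_j\hat w_j\hat\omega_j1\{T_j\le3\}}{\sum_j\hat w_j\hat\omega_j},\qquad \hat\omega_j=\frac{\delta_j1\{T_j\le3\}+1\{T_j>3\}}{G_{\hat\mu}(T_j\wedge3)}.$$

**Proposition 2.** *In this example, fix $\rho,\kappa,\pi_1$ and $m$, and put $\lambda=m\rho\pi_1$. Then $\sqrt N(\hat\theta-\rho)$ and, conditionally in probability, $\sqrt N(\theta^*-\hat\theta)$ converge to the centered normal law with variance*

$$v=\rho(1-\rho)+\frac{\rho^2(1-\rho)}{\kappa(e^\lambda-1)}-\frac{\lambda\rho^2(1-\rho)^2}{(e^\lambda-1)^2}.$$

*The conditional limit of $\sqrt N(\theta^\dagger-\hat\theta)$ is centered normal with variance*

$$v^\dagger=v+2\rho^2(1-\rho)(1-\kappa)/\kappa.$$

As $m\to\infty$, the ratio $v^\dagger/v$ tends to $1+2\rho(1-\kappa)/\kappa$, which is unbounded as $\kappa\to0$.

**Remark 2.** Appendix B.2 of Zhou et al. (2021) adds the variances of three terms that share the multipliers $I_{jj}$. In the example, the resulting error is $-2E\{(1-\delta)af\}$, with $a+f$ centered. It persists at $\pi_1=1$. The example does not contradict the validity of pairwise perturbation when $a=0$, as for Cox coefficients.

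## 4 Numerical Studies

The table evaluates the exact limits in Proposition 2. No simulation is involved.

| $\rho$ | $\pi_1$ | $m$ | $\kappa$ | $v$ (true, and new procedure) | $v^\dagger$ (earlier procedure) | $v^\dagger/v$ |
|---|---|---|---|---|---|---|
| 0.03 | 0.5 | 3 | 0.5 | 0.0490 | 0.0508 | 1.04 |
| 0.30 | 0.5 | 3 | 0.5 | 0.370 | 0.496 | 1.34 |
| 0.30 | 1 | 3 | 0.2 | 0.407 | 0.911 | 2.24 |
| 0.50 | 1 | 10 | 0.1 | 0.258 | 2.508 | 9.71 |

The first row has the event rate reported for the simulations of Zhou et al. (2021). The discrepancy is small there, which may explain why it was not seen.

## 5 Discussion

One multiplier per subject reproduces all three stages of sampling, provided that both the numerator and the denominator of each sampling fraction are perturbed. The error is then controlled by the number of cases, however rare the events are.

The results have limits. We do not know whether the logarithm in Theorem 3 can be removed. Theorem 4 has no rate and takes Hadamard differentiability, a property of the full-cohort functional, as a hypothesis. Conditions (C1) and (C2) exclude very close matching, where the weights themselves can give biased estimates (López-Nieto-Veitch et al., 2026). For the Cox model they also exclude censoring arbitrarily close to time zero. Finally, the lower bound in Theorem 2 uses a lattice example, so higher-order corrections may exist for continuous markers.

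# Appendices

## A Preliminaries

We may assume that $n$ exceeds a constant depending on $m$ and $\epsilon$. We write $\|\cdot\|_s$ for the $L_s$ norm and $\mathcal N$ for an independent standard normal variable.

### A.1 Cited inequalities

* **(T1)** (Efron and Stein, 1981; Steele, 1986.) If $F$ is a function of independent inputs and $F^{[t]}$ has input $t$ redrawn, then $\mathrm{Var}F\le\frac12\sum_tE(F-F^{[t]})^2$.
* **(T2)** (Rio, 2009.) For martingale differences and $s\ge2$, $\|\sum_t\Delta_t\|_s^2\le(s-1)\sum_t\|\Delta_t\|_s^2$.
* **(T3)** (Chen and Shao, 2007, Theorem 2.1, with Cauchy–Schwarz.) Let $g_t$ be a centered function of the $t$th of several independent inputs, with $\sum_tEg_t^2=1$. Let $R$ and $R_t$ be functions of the inputs, where $R_t$ does not involve input $t$. Then
$$\sup_x\Big|P\Big(\sum_tg_t+R\le x\Big)-\Phi(x)\Big|\le6.1\sum_tE|g_t|^3+\|R\|_2+\sum_t\|g_t\|_2\|R-R_t\|_2.$$

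### A.2 Two lemmas

A *test function* is a function $\varphi$ that is bounded by 1 together with its first three derivatives. The first lemma is a standard form of Stein's method; see Chatterjee (2008) and Chen and Röllin (2010) for such couplings.

**Lemma 1.** *Let $F=\sum_t\Delta_t$ and $F_t$ be bounded random variables, with the $\Delta_t$ bounded and $E(\Delta_t\mid F_t)=0$. Put $\Upsilon=\sum_t\Delta_t(F-F_t)$. For every $v\ge0$ and every test function,*

$$|E\varphi(F)-E\varphi(\sqrt v\mathcal N)|\le E|\Upsilon-v|+\sum_tE\{|\Delta_t|(F-F_t)^2\}.$$

*Proof.* Let $Y_y=\sqrt yF+\sqrt{(1-y)v}\,\mathcal N$. Gaussian integration by parts gives

$$\frac d{dy}E\varphi(Y_y)=\frac{E\{F\varphi'(Y_y)\}}{2\sqrt y}-\frac v2E\varphi''(Y_y).$$

We have $E[\Delta_t\varphi'\{Y_y-\sqrt y(F-F_t)\}]=0$. By Taylor's formula, $E\{F\varphi'(Y_y)\}$ therefore differs from $\sqrt yE\{\Upsilon\varphi''(Y_y)\}$ by at most $\frac y2\sum_tE\{|\Delta_t|(F-F_t)^2\}$. Integrate over $0<y<1$. ∎

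For independent centered summands we take $F_t=F-\Delta_t$. The bound is then at most

$$|\mathrm{Var}F-v|+\Big(\sum_tE\Delta_t^4\Big)^{1/2}+\sum_tE|\Delta_t|^3. \tag{A.1}$$

The next lemma handles the controls, with no restriction on how the risk sets overlap.

**Lemma 2.** *Condition on the cohort and the cases. Let $F=\sum_jd_j(V_{0j}-\hat p_j)$, where $|d_j|\le\bar d$. Let $\Delta_i$ be its martingale differences as the sets $S_i$ are revealed in order. Let $F_i$ be $F$ with $S_i$ emptied and the $\hat p_j$ unchanged. Then $E(\Delta_i\mid F_i)=0$, and*

$$|\Delta_i|\le2m\bar d,\qquad |F-F_i|\le m\bar d,\qquad E\Upsilon=\mathrm{Var}F,\qquad \mathrm{Var}\,\Upsilon\le72\,n_1m^4\bar d^{\,4}.$$

*Proof.* Put $A_{ij}=\prod_{l<i}(1-\xi_{lj})$ and $B_{ij}=\prod_{l>i}(1-q_{lj})$, with products over cases. Since $1-V_{0j}=\prod_i(1-\xi_{ij})$,

$$\Delta_i=\sum_jd_jA_{ij}B_{ij}(\xi_{ij}-q_{ij}),\qquad F-F_i=\sum_{j\in S_i}d_j1\{L_j=1\}. \tag{A.2}$$

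This gives the two bounds. Also, $\Delta_i$ has mean zero given all the other sets. Hence $E(\Delta_i\mid F_i)=0$ and $E\Upsilon=EF^2$.

Replace one set $S_{i'}$. The term $i'$ of $\Upsilon$ changes by at most $4m^2\bar d^2$. At most $2m$ subjects enter or leave the set. Fix one such subject $j$.

The change in $A_{ij}$ is at most $A'_{ij}=\prod_{l<i,\,l\ne i'}(1-\xi_{lj})$. By telescoping,

$$\sum_{i\ne i'}A'_{ij}\xi_{ij}\le1,\qquad \sum_iB_{ij}q_{ij}\le1.$$

So $j$ changes the $\Delta_i$, $i\ne i'$, by at most $2\bar d$ in total. It changes $F-F_i$ only if $S_i$ is the only set other than $S_{i'}$ that contains $j$. It therefore changes these differences by at most $\bar d$ in total.

Altogether $\Upsilon$ changes by at most $4m^2\bar d^2+2m(2m\bar d^2+2m\bar d^2)=12m^2\bar d^2$. Apply (T1). ∎

### A.3 A good event

Let $\mathcal A$ be the $\sigma$-field generated by all $\delta_j$ and $V_{1j}$. Given $\mathcal A$, the $D_j$ are independent, each with its law given $\delta_j$. Let $\mathcal B$ be generated by the cohort and the cases. Let $J$ be the set of non-events with $\ell(X_j)\ge\epsilon$.

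Put $\mathcal E_1=\{|N_1/(N\rho)-1|\le1/2\}$. Let $\mathcal E\subset\mathcal E_1$ be the event on which, in addition, every case has $r_i\ge\epsilon N/2$ and every $j\in J$ lies in at least $\epsilon n_1/2$ risk sets.

Apply Chernoff's bound to $N_1$. Apply Hoeffding's inequality to the risk-set size of each event given its own data, and to the number of risk sets containing $j$ given $\mathcal A$ and $X_j$. With (C3), these give

$$P(\mathcal E^c)\le CNe^{-cn}\le C/n.$$

On $\mathcal E_1$ we have $n/2\le n_1\le2n$ and $1\le\hat\pi_1/\pi_1\le1+2/n$. On $\mathcal E$,

$$q_{ij}\le C/N,\qquad \sum_iq_{ij}\le C\nu,\qquad c\nu\le\hat p_j,\,p(X_j)\le C\nu\quad(j\in J).$$

Define

$$\alpha_j=\frac{V_{1j}}n+\frac{b(X_j)}N,\qquad \beta_j=\alpha_j+\frac{L_j}n,\qquad \eta^2=\sum_j\beta_j^2.$$

On $\mathcal E$ we have $1/N\le\alpha_j\le3/n$, $\sum_j\beta_j\le C$ and $1/(2n)\le\eta^2\le C$. Given $\mathcal B$, each $L_j$ is a sum of independent indicators with total mean at most $C\nu$, so $E(L_j^3\mid\mathcal B)\le C\nu$. With Cauchy–Schwarz, it follows that on $\mathcal E$,

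$$\eta^4\le C\sum_j\beta_j^3,\qquad E\Big(\sum_j\beta_j^3\,\Big|\,\mathcal B\Big)\le Cn^{-2}. \tag{A.3}$$

We write $Y\approx Y'$ when $E(|Y-Y'|1_{\mathcal E})\le Cn^{-1/2}$. For example, $N_1/(N\rho)\approx1\approx n_1/n$.

On $\mathcal E_1$, each event is selected with probability at most $2\pi_1$. Hence nonnegative functions $Y_j$ of the cohort satisfy

$$E\Big(1_{\mathcal E}\,n^{-1}\sum_iY_i\Big)\le2\max_jE(Y_j\mid\delta_j=1). \tag{A.4}$$

## B Variance of IPW means

This appendix uses only (C1)–(C3). Put $d_j=\nu f_j/\hat p_j$ for $j\in J$ and $d_j=0$ otherwise. Put

$$y_j=a_j+(1-\delta_j)f_j+V_{1j}f_j/\hat\pi_1.$$

On $\mathcal E$ we have $|d_j|\le C$, $|y_j|/N\le C\alpha_j$, and $\hat\mu-\mu=M_1+M_2+M_3$, where

$$\begin{aligned}M_1u&=(N_1/N-\rho)\{E_1(a+f)-E_0(a+f)\},\\ M_2u&=N^{-1}\sum_j\{y_j-E(y_j\mid\mathcal A)\},\\ M_3u&=n^{-1}\sum_jd_j(V_{0j}-\hat p_j).\end{aligned} \tag{B.1}$$

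Write $W_s=\sqrt nM_su$.

### B.1 The variance due to the controls

Define

$$\tilde h_i=\frac1{r_i}\sum_{j\in\mathscr R_i}d_j(1-\hat p_j),\qquad \tilde{\mathcal V}_3=\frac1n\sum_jd_j^2\hat p_j(1-\hat p_j)-\frac mn\sum_i\tilde h_i^2.$$

**Lemma 3.** *We have $\mathrm{Var}(W_3\mid\mathcal B)\approx\tilde{\mathcal V}_3\approx\mathcal V_3$, and $0\le\mathcal V_3\le C$.*

*Proof.* As in Samuelsen (1997), computing the probability that two subjects $j\ne l$ are both missed gives

$$\mathrm{Cov}(V_{0j},V_{0l}\mid\mathcal B)=(1-\hat p_j)(1-\hat p_l)\Big[\prod_{i:j,l\in\mathscr R_i}\Big\{1-\frac m{(r_i-1)(r_i-m)}\Big\}-1\Big].$$

On $\mathcal E$, the square bracket equals $-\sum_{i:j,l\in\mathscr R_i}m/r_i^2+O(n/N^3)$. Multiply by $d_jd_l/n$ and sum over pairs. The errors, and the terms $j=l$ needed to complete the squares, contribute $O(1/N)$. Thus $\mathrm{Var}(W_3\mid\mathcal B)=\tilde{\mathcal V}_3+O(1/N)$.

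For a non-event $j$,

$$-\nu^{-1}\log(1-\hat p_j)=\frac mn\sum_iK(X_i,X_j)\frac N{r_i}+O(1/N).$$

By (A.4), $n^{-1}\sum_i|r_i/N-r(X_i)|\approx0$, so we may replace $r_i/N$ by $r(X_i)$. Given $\mathcal A$ and $X_j$, the resulting expression has independent terms, variance at most $C/n$, and mean $(n_1/n)\lambda(X_j)/\nu$. Since $1-e^{-x}$ is Lipschitz on $x\ge0$,

$$\frac1N\sum_{j\in J}\frac{|\hat p_j-p(X_j)|}\nu\approx0. \tag{B.2}$$

The first term of $\tilde{\mathcal V}_3$ is $N^{-1}\sum_{j\in J}\nu f_j^2(1-\hat p_j)/\hat p_j$. By (B.2) we may replace $\hat p_j$ by $p(X_j)$. This leaves an average of bounded independent variables whose mean is the first term of $\mathcal V_3$.

The same replacement changes every $\tilde h_i$ by at most $C$ times the left side of (B.2). Given $X_i$, what remains is a ratio of two averages of bounded independent variables, with denominator at least $\epsilon/2$ on $\mathcal E$. Hence (A.4) gives $n^{-1}\sum_i|\tilde h_i-\nu h(X_i)|\approx0$. Both $\tilde h_i$ and $\nu h$ are bounded, and conditioning on $\mathcal A$ gives $n^{-1}\sum_i\nu^2h(X_i)^2\approx\nu^2E_1h^2$. Thus $\tilde{\mathcal V}_3\approx\mathcal V_3$.

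Finally, Jensen's inequality gives $m\nu E_1h^2\le E\{(1-\delta)\lambda f^2(1-p)^2/p^2\}$. Since $\lambda(1-p)\le p$, we get $\mathcal V_3\ge0$. The upper bound follows from (C2). ∎

### B.2 Approximation for test functions

**Lemma 4.** *For every test function, $|E\varphi(W)-E\varphi(\sigma\mathcal N)|\le Cn^{-1/2}$. Moreover, $\hat\mu\approx\mu$.*

*Proof.* We replace $W_3$, $W_2$ and $W_1$, in that order, by independent normal variables with nonrandom variances. The complements of $\mathcal E$ and $\mathcal E_1$ cost $O(1/n)$.

Given $\mathcal B$, the variables $W_1$ and $W_2$ are fixed. Lemmas 1–3, with $\bar d=Cn^{-1/2}$, allow us to replace $W_3$ by a normal variable with variance $\mathcal V_3$, at a cost of $Cn^{-1/2}$.

Given $\mathcal A$, the variable $W_1$ is fixed, and $W_2$ has independent centered terms bounded by $C\sqrt n\alpha_j$ on $\mathcal E_1$. Its conditional variance is

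$$\frac n{N^2}\{N_1\mathrm{Var}_1(a+f)+N_1(\hat\pi_1^{-1}-1)\mathrm{Var}_1f+(N-N_1)\mathrm{Var}_0(a+f)\}. \tag{B.3}$$

Replacing $N_1$ by $N\rho$ and $\hat\pi_1$ by $\pi_1$ changes this by at most $C\{|N_1/(N\rho)-1|+1/n\}$. The result is $\nu E\mathrm{Var}(a+f\mid\delta)+\mathcal V_2$. By (A.1), replacing $W_2$ by a normal variable with this variance costs $Cn^{-1/2}$.

Last, $W_1$ has independent centered terms bounded by $C\sqrt n|\delta_j-\rho|/(N\rho)$. Their $s$th absolute moments sum to at most $Cn^{1-s/2}$ for $s=3,4$. Its variance is $\nu\mathrm{Var}\{E(a+f\mid\delta)\}$, and (A.1) applies again. The three variances add up to $\sigma^2$.

These calculations also give $E(W^21_{\mathcal E})\le C$, so $\hat\mu\approx\mu$. ∎

### B.3 The variance estimator

**Lemma 5.** *We have $\hat\sigma^2\approx\sigma^2$.*

*Proof.* On $\mathcal E$, write $\nu\hat\psi_j=v_j+z_j$, where

$$v_j=\nu\{a_j+f_j-\hat\mu+\delta_j(V_{1j}/\hat\pi_1-1)(f_j-\bar f)\},$$

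$$z_j=d_j(V_{0j}-\hat p_j)-\sum_i(\xi_{ij}-q_{ij})\nu\hat h_i.$$

Then $\hat\sigma^2=n^{-1}\sum_j(v_j+z_j)^2$. Define $\tilde v_j$ and $\tilde z_j$ by replacing $\hat\mu$, $\bar f$ and $\nu\hat h_i$ with $\mu$, $E_1f$ and $\tilde h_i$. Put $Y=n^{-1}\sum_j(\tilde v_j+\tilde z_j)^2$.

The quantities $\hat\mu$, $\rho\bar f$ and $\nu\hat h_i$ are bounded. Hence $|v_j|,|\tilde v_j|\le Cn\alpha_j$ and $|z_j|,|\tilde z_j|\le Cn\beta_j$.

*Step 1: $\hat\sigma^2\approx Y$.* Factoring the differences of squares gives

$$|\hat\sigma^2-Y|\le C\{|\hat\mu-\mu|+\rho|\bar f-E_1f|\}+\frac Cn\sum_i|\nu\hat h_i-\tilde h_i|\sum_j(\xi_{ij}+q_{ij})(3+L_j).$$

The first term is $\approx0$, by Lemma 4 and by conditioning on $\mathcal A$.

Given $\mathcal B$, the mean of $\nu\hat h_i$ is $\tilde h_ir_i/(r_i-m)$, and replacing one control set changes it by at most $C/n$. So (T1) gives $E\{(\nu\hat h_i-\tilde h_i)^2\mid\mathcal B\}\le C/n$.

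The inner sum has bounded conditional second moment. Indeed, its coefficients add up to $2m$, and $L_j-\xi_{ij}$ is independent of $S_i$ with bounded second moment. Cauchy–Schwarz completes the step.

*Step 2: $Y\approx E(Y\mid\mathcal B)$.* Replacing $S_i$ by an independent copy $S_i'$ changes only the $\tilde z_j$ with $j\in S_i\cup S_i'$, each by at most $C$. Thus $Y$ changes by at most

$$\frac Cn\sum_{j\in S_i\cup S_i'}(1+L_j-\xi_{ij}).$$

This has conditional second moment $O(n^{-2})$, and (T1) applies.

*Step 3: the conditional mean.* Given $\mathcal B$, the $\tilde v_j$ are fixed and the $\tilde z_j$ are centered. Also $\mathrm{Cov}(V_{0j},\xi_{ij}\mid\mathcal B)=q_{ij}(1-\hat p_j)$. Therefore

$$\sum_jE(\tilde z_j^2\mid\mathcal B)=\sum_jd_j^2\hat p_j(1-\hat p_j)-2m\sum_i\tilde h_i^2+m\sum_i\Big(1-\frac m{r_i}\Big)\tilde h_i^2.$$

It follows that $E(Y\mid\mathcal B)=n^{-1}\sum_j\tilde v_j^2+\tilde{\mathcal V}_3+O(1/N)$.

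Given $\mathcal A$, the first term has independent summands and variance at most $Cn^2\sum_j\alpha_j^4\le C/n$. Over the events, $V_{1j}/\hat\pi_1-1$ sums to zero and its square sums to $N_1(\hat\pi_1^{-1}-1)$. Hence the conditional mean of the first term is (B.3), with $\mathrm{Var}_s(a+f)$ replaced by $E_s(a+f-\mu)^2$ for $s=0,1$. This is $\approx\mathcal V_1+\mathcal V_2$. Lemma 3 finishes the proof. ∎

## C Inference for IPW means via perturbation

### C.1 Expansion in the multipliers

Fix data in $\mathcal E$. Call a function $H$ on $[\epsilon,1/\epsilon]^N$ *tame* if $|H|\le C$ and

$$|\partial_{l_1}\cdots\partial_{l_s}H|\le C\beta_{l_1}\cdots\beta_{l_s}\qquad(s=1,2,3),$$

where indices may repeat. Products of tame functions are tame. So are their compositions with maps that are bounded, with three bounded derivatives, on their range. Leibniz's rule and $\sum_l\beta_l\le C$ give one further rule:

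$$\sum_te_tI_{l(t)}H_t\ \text{ is tame if the }H_t\text{ are uniformly tame and }\sum_{t:l(t)=l}|e_t|\le C\beta_l\text{ for all }l. \tag{C.1}$$

**Lemma 6.** *For admissible $u$, the function $\mu^*(u)$ is tame. At $I=\mathbf1$, its value is $\hat\mu(u)$ and its $l$th derivative is $\hat\psi_l/N$. Tameness persists if the values $u(\omega)/b(\omega)$ at the data points are uniformly tame functions of $I$.*

*Proof.* Let $r_i^*=\sum_{l\in\mathscr R_i}I_l$. By (C.1), $r_i^*/N$ is tame. It is bounded below, so $N/r_i^*$ is tame, and so is $q_i^*$ by (C.1). Moreover $q_i^*\le C/N\le1/2$.

With $\vartheta(q)=-q^{-1}\log(1-q)$, which is smooth on $[0,1/2]$,

$$-\nu^{-1}\log(1-p_j^*)=\sum_{i:j\in\mathscr R_i}\sum_{l\in S_i}\frac{I_l}n\,\frac N{r_i^*}\,\vartheta(q_i^*).$$

The coefficients attached to $I_l$ sum to at most $L_l/n$, so this function is tame. For $j\in J$ it takes values in $[c,C]$. On that interval, $y\mapsto\nu/(1-e^{-\nu y})$ and its first three derivatives are bounded uniformly in $0<\nu\le1$. Hence $\nu/p_j^*$ is tame. So is

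$$\frac{\pi_1}{\pi_1^*}=\frac{\sum_l\delta_lI_l/(N\rho)}{\sum_lV_{1l}I_l/n}.$$

Consequently, for each case and each selected control in $J$,

$$\frac{w_j^*f_j}{\sum_lI_l}=\frac{I_jH_j}n\quad\text{with }H_j\text{ tame}. \tag{C.2}$$

These subjects have $\beta_j\ge1/n$, and $|a_j|/N\le C\beta_j$ for all subjects. Rule (C.1) now proves both tameness claims.

At $I=\mathbf1$,

$$\partial_l\pi_1^*=\frac{V_{1l}-\hat\pi_1\delta_l}{N_1},\qquad \partial_lp_j^*=(1-\hat p_j)\sum_{i:j\in\mathscr R_i}\frac{\xi_{il}-q_{il}}{r_i-m}.$$

Substituting these into the derivative of $\mu^*(u)$ gives (2). ∎

**Lemma 7.** *Let $H$ be tame. Put $R=H(I)-H(\mathbf1)-\sum_l(I_l-1)\partial_lH(\mathbf1)$, and let $R_l$ be $R$ with $I_l$ set to 1. Under $P^*$, for $s\ge2$,*

$$\|H(I)-H(\mathbf1)\|_s\le C\sqrt s\,\eta,\qquad \|R\|_s\le Cs\eta^2,\qquad \|R-R_l\|_2\le C\eta\beta_l.$$

*Proof.* Let $I^{<l}=(I_1,\dots,I_{l-1},1,\dots,1)$. Changing one coordinate at a time gives

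$$H(I)-H(\mathbf1)=\sum_l(I_l-1)\partial_lH(I^{<l})+O(\eta^2). \tag{C.3}$$

The sum is a martingale, so (T2) and $\eta\le C$ prove the first bound.

This argument uses only two derivatives, and it remains valid when some coordinates are held at 1. Applied to $\partial_lH/\beta_l$, it gives

$$\|\partial_lH(I')-\partial_lH(\mathbf1)\|_s\le C\sqrt s\,\eta\beta_l \tag{C.4}$$

for every $I'$ obtained from $I$ by setting a fixed set of coordinates to 1. Subtract the linear term from (C.3) and apply (T2) with (C.4). This proves the second bound.

Finally, let $I'$ be $I$ with $I_l$ set to 1. Then $R-R_l=(I_l-1)\{\partial_lH(I')-\partial_lH(\mathbf1)\}+O(\beta_l^2)$, and (C.4) gives the third bound. ∎

### C.2 Proof of Theorem 1

We use the randomness of the markers to smooth the indicator function. Let $\mathcal C$ be generated by all $X_j$, the cases and the control sets. Given $\mathcal C$, the $Z_j$ are independent, each with its law given $X_j$. The event $\mathcal E$ and the $\beta_j$ are $\mathcal C$-measurable.

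Let $f^\circ=E(f\mid X)$, and let $W^\circ$ and $\sigma_\circ^2$ correspond to the admissible pair $(a,f^\circ)$. The function $h$ is the same for $f$ and $f^\circ$, so the definitions give $\sigma^2=\sigma_\circ^2+\tau^2\ge\epsilon$. Also,

$$W=W^\circ+\sum_jg_j,\qquad g_j=\sqrt nN^{-1}\hat w_j(f_j-f_j^\circ).$$

On $\mathcal E$, at most $Cn$ of the $g_j$ are nonzero, and each is bounded by $Cn^{-1/2}$. With $s_j^2=\mathrm{Var}(f\mid X_j)$, their total conditional variance is

$$\hat\tau^2=\Big(\frac{\pi_1}{\hat\pi_1}\Big)^2\frac1n\sum_i\rho^2s_i^2+\frac1n\sum_{j\in J}V_{0j}s_j^2\frac{\nu^2}{\hat p_j^2}.$$

For the first sum, condition on $\mathcal A$. For the second, use (T1) given $\mathcal B$ to replace $V_{0j}$ by $\hat p_j$, and then use (B.2). This shows $\hat\tau^2\approx\tau^2$. We may therefore restrict to $\hat\tau^2\ge\epsilon/2$, at a cost of $Cn^{-1/2}$.

Change one observed $f_j$ within its envelope. By (C.2), $\hat\psi_l/N$ changes by at most $Cn^{-1}(1\{l=j\}+\beta_l)$. Since $|\hat\psi_l|/N\le C\beta_l$, the estimator $\hat\sigma^2$ changes by at most $C(\beta_j+\eta^2)$. Hence (T1) gives

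$$\mathrm{Var}(\hat\sigma^2\mid\mathcal C)\le C(\eta^2+n\eta^4).$$

Let $\tilde\sigma^2=\max(\hat\sigma^2,\epsilon/2)$. By Lemma 5, $P(\tilde\sigma\ne\hat\sigma)\le Cn^{-1/2}$. Apply (T3) given $\mathcal C$ to the summands $g_j/\hat\tau$ and the remainder $-t(\tilde\sigma-\sigma)/\hat\tau$. Obtain $R_j$ by replacing $f_j$ with $f_j^\circ$. For every $x$, the difference between $P(W\le x+t\tilde\sigma\mid\mathcal C)$ and $\Phi\{(x+t\sigma-W^\circ)/\hat\tau\}$ is at most

$$Cn^{-1/2}+C|t|\big\{|E(\hat\sigma^2\mid\mathcal C)-\sigma^2|+\eta+\sqrt n\eta^2+n^{-1/2}\big\}.$$

By Lemma 5 and (A.3), its expectation on $\mathcal E$ is at most $C(1+|t|)n^{-1/2}$. Replacing $\hat\tau$ by $\tau$ costs $C|\hat\tau^2-\tau^2|\approx0$.

The map $y\mapsto\Phi\{(x+t\sigma-y)/\tau\}$ is a bounded multiple of a test function. Lemma 4, applied to $W^\circ$, therefore gives

$$\big|P(W\le x+t\hat\sigma)-\Phi\{(x+t\sigma)/\sigma\}\big|\le C(1+|t|)n^{-1/2}.$$

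Take $t=0$ for the first claim and $x=0$ for the second. ∎

### C.3 Proof of Theorem 2

(a) By Lemmas 6 and 7, on $\mathcal E$,

$$W^*=\sum_l(I_l-1)\sqrt n\,\hat\psi_l/N+\sqrt nR. \tag{C.5}$$

The sum has conditional variance $\hat\sigma^2$, and its terms are bounded by $C\sqrt n\beta_l$. When $\hat\sigma^2\ge\epsilon/2$, (T3) gives

$$\sup_t|P^*(W^*\le t)-\Phi(t/\sigma)|\le C\Big(n^{3/2}\sum_l\beta_l^3+\sqrt n\eta^2+n\eta^3+|\hat\sigma^2-\sigma^2|\Big).$$

When $\hat\sigma^2<\epsilon/2$, the last term makes the bound trivial. By (A.3) and Lemma 5, the expectation on $\mathcal E$ is $O(n^{-1/2})$. Combine this with Theorem 1.

(b) Let all events occur at time 1 and all censoring occur later, so that everyone is eligible. Take $a=0$ and $f=\delta Z/\rho$. Let $Z=0$ for non-events. For events, let $Z$ be Bernoulli with mean $\zeta\in\{1/2,\ 1/2+1/(2n)\}$. The conditions hold, with $\tau^2=\zeta(1-\zeta)$.

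Here $W=(Y-n\zeta)/\sqrt n$, where $Y$ is binomial with parameters $N$ and $\rho\zeta$. By Chebyshev's inequality, $Y$ has an atom of mass at least $cn^{-1/2}$. The two laws of $W$ are supported on disjoint lattices, so their distribution functions differ by at least $cn^{-1/2}/2$ somewhere.

The Kullback–Leibler divergence between the two laws of the whole cohort is at most $CN\rho/n^2=C/n$. By Pinsker's inequality, the laws of the observed data are within total variation distance $1/2$. The triangle inequality, integrated against the common part of these laws, shows that the two risks of $\hat F$ sum to at least $cn^{-1/2}/4$. ∎

## D Model and accuracy parameters

### D.1 Proof of Proposition 1

Write $\varsigma=\|Q-\mu\|$. We include $b$ in the list of the $u_s$, so that $Qb\le C$, along with the entries of the functions named below.

In both families we show that $U_Q(\gamma_0)=O(\varsigma)$, that $\dot U_Q(\gamma_0)=\dot U_\mu(\gamma_0)+O(\varsigma)$, and that the second derivatives are bounded near $\gamma_0$. The map $\gamma\mapsto\gamma-\dot U_\mu(\gamma_0)^{-1}U_Q(\gamma)$ is then a contraction on a small ball around $\gamma_0$. Its fixed point equals

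$$\gamma_0-\dot U_\mu(\gamma_0)^{-1}U_Q(\gamma_0)+O(\varsigma^2).$$

It then suffices to expand $U_Q(\gamma_0)$ in the form (1).

**The Cox model.** Let $\Sigma_Q(t)$ be the derivative of $\bar Z_Q(\gamma,t)$ at $\gamma_0$, and suppress $\gamma_0$. Include in the list $Z^{\otimes s}e^{\gamma_0^{\mathsf T}Z}$ for $s=0,1,2$, together with $\delta\{Z-\bar Z_\mu(T)\}/\rho$ and $\delta\Sigma_\mu(T)/\rho$.

The denominators are bounded below at event times. Hence, uniformly over these times, $\Sigma_Q=\Sigma_\mu+O(\varsigma)$ and

$$\bar Z_Q(t)=\bar Z_\mu(t)+(Q-\mu)k_t+O(\varsigma^2),\qquad k_t=\frac{\{Z-\bar Z_\mu(t)\}e^{\gamma_0^{\mathsf T}Z}1\{T\ge t\}}{E(e^{\gamma_0^{\mathsf T}Z}1\{T\ge t\})},$$

with $(Q-\mu)k_t=O(\varsigma)$. This proves the two first-order bounds.

Substitute this expansion into $U_Q(\gamma_0)$ and split the outer measure as $\mu+(Q-\mu)$. We obtain a linear term, a quadratic form in $Q-\mu$, and $O(\varsigma^2)$. The kernels have the required envelopes and can be symmetrized. The second derivatives of $U_Q$ are integrals of weighted third central moments of $Z$, so they are bounded.

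**Censoring-weighted equations.** On $[0,t_0]$, let

$$Y_Q(t)=Q_X(T\ge t),\qquad N_Q(t)=Q_X(T\le t,\delta=0),\qquad G_Q(t)=\prod_{s<t}\{1-dN_Q(s)/Y_Q(s)\}.$$

Put $\chi_0=\chi(D,\gamma_0)/G_\mu(T\wedge t_0)$. Include in the list the full-cohort functions $1$ and $1-\delta$, the function $\chi_0$, and its analogue for $\dot\chi$. For small $\varsigma$, both $Y_Q$ and $G_Q$ are bounded below. Duhamel's identity gives

$$R(t):=\frac{G_\mu(t)}{G_Q(t)}-1=\int_{[0,t)}\Gamma_Q\,dA,\qquad \Gamma_Q(s)=\frac{G_\mu(s)}{G_Q(s+)Y_Q(s)},\qquad dA=dN_Q-\frac{Y_Q}{Y_\mu}dN_\mu.$$

The function $A$ is linear in $Q-\mu$, and $\sup|A|=O(\varsigma)$. Both $A$ and $\Gamma_Q$ have total variation $O(1)$. Integration by parts gives $\sup|R|=O(\varsigma)$, and the required bounds on $U_Q$ and its derivatives follow. Moreover,

$$\Gamma_Q(s)=\Gamma_\mu(s)\Big\{1+R(s+)-\frac{Y_Q(s)-Y_\mu(s)}{Y_\mu(s)}\Big\}+O(\varsigma^2).$$

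With $F_Q(s)=Q_D(\chi_01\{T>s\})$, Fubini's theorem gives

$$U_Q(\gamma_0)=(Q-\mu)\chi_0+\int_{[0,t_0)}F_Q\Gamma_Q\,dA.$$

Expand $F_Q\Gamma_Q$ to first order. The term $\int F_\mu\Gamma_\mu\,dA$ is linear in $Q-\mu$. The terms containing $F_Q-F_\mu$ or $Y_Q-Y_\mu$ are quadratic forms. The remaining term is

$$\int_{[0,t_0)}F_\mu(s)\Gamma_\mu(s)R(s+)\,dA(s)=\int_{[0,t_0)}\Big(\int_{[s,t_0)}F_\mu\Gamma_\mu\,dA\Big)\Gamma_Q(s)\,dA(s).$$

The inner integral is $O(\varsigma)$, again by parts. Replacing $\Gamma_Q$ by $\Gamma_\mu$ therefore costs $O(\varsigma^2)$ and leaves a quadratic form. Each point of $\Omega$ contributes to $dA$ a signed measure of bounded total variation, so all kernels have the required envelopes. ∎

### D.2 Proof of Theorem 3

We first show that, outside an event of probability $C/n$,

$$\|\hat\mu-\mu\|^2+\max_\omega\frac{|(\hat\mu-\mu)k(\omega,\cdot)|^2}{b(\omega)^2}+|(\hat\mu-\mu)^{\otimes2}k|\le\frac{C\log N}n. \tag{D.1}$$

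The maximum is over the at most $2N$ data points in $\Omega$. We work on $\mathcal E$ and use the signed measures in (B.1). Each $L_s$ bound below is applied with $s=4\log N$. By Markov's inequality, $e$ times the bound is then exceeded with probability at most $N^{-4}$.

*Linear terms.* For all admissible $u$, $|M_1u|\le C|N_1/(N\rho)-1|$. On $\mathcal E_1$, Chernoff's bound makes this at most $C\sqrt{\log N/n}$, except with probability $N^{-4}$.

The measures $M_2$ and $M_3$ are sums of martingale differences, given $\mathcal A$ and $\mathcal B$ respectively. Applied to an admissible function, these differences are bounded by $C\alpha_j$ and $C/n$. By (T2), every partial sum has conditional $L_s$ norm at most $C\sqrt{s/n}$. The same holds for the function $k(\omega,\cdot)/b(\omega)$ when $\omega$ is a data point of subject $j$. For $M_2$, condition also on $D_j$ and remove the $j$th term, which is $O(1/n)$.

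Split each function in the list defining $\|\cdot\|$ into its positive and negative parts. Monotone bracketing in $t$ gives $O(N)$ fixed admissible functions $u'$ such that, for every positive $Q$,

$$\|Q-\mu\|\le2\max_{u'}|(Q-\mu)u'|+C/N. \tag{D.2}$$

A union bound now handles the first two terms of (D.1).

*Quadratic terms.* A product involving $M_1$ equals $N_1/(N\rho)-1$ times a linear term with a fixed function of envelope $Cb$. The product $(M_3\otimes M_2)k$ is $M_3$ applied to $\omega\mapsto M_2k(\omega,\cdot)$. This function is $\mathcal B$-measurable, and at the data points it is at most $Cb\sqrt{\log N/n}$. The linear bounds therefore handle all these products.

For $M=M_2$ or $M_3$, write $M=\sum_t\Delta_t$. Then

$$M^{\otimes2}k=\sum_t\Delta_t^{\otimes2}k+2\sum_t\Big(\Delta_t\otimes\sum_{t'<t}\Delta_{t'}\Big)k.$$

The first sum is $O(1/n)$, and the second is a martingale. The measure $b|\Delta_t|$ is dominated by a measure that is conditionally independent of the earlier differences. For $M_2$ this is $b|\Delta_j|$ itself, of mass at most $C\alpha_j$. For $M_3$, by (A.2), it is the measure with mass $C(\xi_{ij}+q_{ij})/n$ at each $D_j$, $j\in J$, and total mass at most $C/n$.

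Condition on this measure and use Minkowski's inequality. The $t$th term has $L_s$ norm at most $C\sqrt{s/n}$ times the stated mass bound. A second use of (T2) gives $\|M^{\otimes2}k\|_s\le Cs/n$. This proves (D.1).

*Perturbed terms.* Fix data in $\mathcal E$ that satisfy (D.1). Lemmas 6 and 7, with (D.2) and $\eta^2\ge1/(2n)$, give $\|\mu^*-\mu\|^2\le C\eta^2\log N$ with $P^*$-probability at least $1-C/N$.

With $g(\omega)=(\hat\mu-\mu)k(\omega,\cdot)$,

$$(\mu^*-\mu)^{\otimes2}k=(\hat\mu-\mu)^{\otimes2}k+2(\mu^*-\hat\mu)g+(\mu^*-\hat\mu)^{\otimes2}k.$$

By (D.1) and Lemma 7, the middle term has $L_s$ norm at most $C\sqrt s\,\eta\sqrt{\log N/n}$. The last term is tame, by two applications of Lemma 6, and its value and gradient vanish at $\mathbf1$. Its $L_s$ norm is thus at most $Cs\eta^2$. The whole expression is at most $C\eta^2\log N$ in absolute value, with $P^*$-probability at least $1-C/N$.

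*Conclusion.* Outside the exceptional events, (1) gives

$$\sqrt n(\hat\theta-\theta)=W+O(n^{-1/2}\log N),\qquad \sqrt n(\theta^*-\hat\theta)=W^*+O(\sqrt n\,\eta^2\log N).$$

If a norm is too large for (1) to apply, the corresponding error term exceeds a positive constant, and the resulting bound on probabilities is trivial. Since $\sigma^2\ge\epsilon$, the function $\Phi(\cdot/\sigma)$ has Lipschitz constant at most $C$. Apply Theorems 1 and 2(a), and use $E(\eta^21_{\mathcal E})\le C/n$. ∎

### D.3 Proof of Theorem 4

Here constants may depend on the fixed law, $\pi_1$ and $\mathcal F$. Finite-dimensional convergence of $W$ follows from Lemma 4 and the Cramér–Wold device. For $W^*$ it follows from (C.5), (A.3), Lemmas 5 and 7, and (A.1). None of these uses (C4).

Put $|u|_N^2=N^{-1}\sum_j(a_j^2+f_j^2)$. On $\mathcal E$, the process $W$ is the sum of a multiple of the ordinary empirical process of $a+f$, the case term $\sqrt nN^{-1}\sum_j\delta_j(V_{1j}/\hat\pi_1-1)f_j$, and $W_3$. The first is Donsker by the covering assumption.

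Indicators of a simple random sample are negatively associated. This property is preserved by independent unions and by increasing functions of disjoint groups of variables (Joag-Dev and Proschan, 1983). It therefore holds for the $V_{1j}$ given the cohort and for the $V_{0j}$ given $\mathcal B$. For such indicators, splitting the coefficients by sign and using Cauchy–Schwarz and Hoeffding's lemma gives

$$E\exp\Big\{\sum_jt_j(V_j-EV_j)\Big\}\le\exp\Big(\sum_jt_j^2/4\Big).$$

So both sampling terms have conditionally sub-Gaussian increments for the seminorm $C|\cdot|_N$.

By (2), $|\hat\psi_l(u)|\le C\{|a_l|+|f_l|+(1+L_l)|u|_N\}$. The sum in (C.5) thus has sub-Gaussian increments for $C\sqrt n\eta|\cdot|_N$, and $\sqrt n\eta=O_p(1)$.

Dudley's entropy bound now gives asymptotic equicontinuity of these three processes, since $|u-u'|_N$ converges uniformly to its population value (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.4.3).

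Finally, the remainder $R(u)$ in (C.5) is linear in $u$ and satisfies $|R(u)|\le C|u|_N$. Take a $1/N$-net of $\mathcal F$ with at most $N^C$ points, and apply Lemma 7 with $s$ of order $\log N$. This gives

$$\sqrt n\,E^*\sup_{\mathcal F}|R|\le C\sqrt n(\eta^2\log N+1/N)=o_p(1).$$

The last assertion is the functional delta method and its conditional version (Kosorok, 2008, Theorems 2.8 and 12.1). ∎

## E Proof of Proposition 2

Let $B_j=1\{T_j=4\}$, $\zeta=EB=(1-\rho)\kappa$, $p=1-e^{-\lambda}$ and $\varpi=(1-p)/p$. Every risk set has $N-1$ members. The Kaplan–Meier estimator equals 1 at time 1 and $\sum_jB_j/(N-N_1)$ at time 3. Hence

$$\hat\theta=\frac{\hat\rho}{\hat\rho+(1-\hat\rho)\hat\chi},\qquad \hat\rho=\frac{N_1}N,\qquad \hat\chi=\frac{\sum_j\hat w_jB_j}{\sum_jB_j}.$$

This is a differentiable function of finitely many IPW means. Its linearization has $a=\delta-\rho+\rho B/\kappa$ and $f=-\rho B/\kappa$. For this pair,

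$$\sigma^2/\nu=\rho(1-\rho)+(\rho/\kappa)^2(\zeta\varpi-\lambda\zeta^2\varpi^2)=v.$$

Theorem 4 proves the claims about $\hat\theta$ and $\theta^*$.

The estimator $\theta^\dagger$ is the same function of $\sum_jI_{jj}\delta_j/\sum_jI_{jj}$ and $\sum_jw_j^\dagger B_j/\sum_jI_{jj}B_j$. All non-events share one value $\hat p$, which tends to $p$ in probability, and one value $p^\dagger$. Put $P_l=\sum_i\xi_{il}(I_{il}-1)$. Expanding the logarithm of the product gives

$$p^\dagger-\hat p=(1-p)N^{-1}\sum_lP_l+o_p(N^{-1/2}).$$

A Taylor expansion therefore yields

$$\sqrt N(\theta^\dagger-\hat\theta)=\frac1{\sqrt N}\sum_j(I_{jj}-1)a_j-\frac\rho{\kappa\sqrt N}\sum_l\Big\{\frac{B_l(V_{0l}^\dagger-V_{0l})}p-\zeta\varpi P_l\Big\}+o_p(1). \tag{E.1}$$

Given the data, all summands are centered and independent, because no subject is its own control. The variance of the first term tends to

$$Ea^2=\rho(1-\rho)-2\rho^2(1-\rho)+\rho^2(1-\rho)/\kappa.$$

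If $L_l\ge1$, then $V_{0l}^\dagger-V_{0l}=-\prod_{i:l\in S_i}(1-I_{il})$. This has variance 1, and its covariance with $P_l$ is $1\{L_l=1\}$. The variance of $P_l$ is $L_l$. The binomial distribution of $L_l$ and (T1) give, in probability,

$$\frac1N\sum_lB_lV_{0l}\to\zeta p,\qquad \frac1N\sum_lL_l\to\lambda,\qquad \frac1N\sum_lB_l1\{L_l=1\}\to\zeta\lambda(1-p).$$

The variance of the second term of (E.1) thus tends to $(\rho/\kappa)^2(\zeta/p-\lambda\zeta^2\varpi^2)$. Since $1/p=1+\varpi$, the two limits add up to $v^\dagger$.

It remains to check Lindeberg's condition. For fixed $A$, the summands of the first sum, and those of the second with $L_l\le A$, have finitely many distributions, each with finite variance. The other summands contribute variance at most $CN^{-1}\sum_lL_l1\{L_l>A\}$, whose expectation is $O(1/A)$. The condition therefore holds in probability. ∎
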